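# Sharp Thresholds for Load Balancing with Job-Size Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler that tests jobs before dispatching them to $N$ first-come first-served servers learns about their sizes, but becomes a queue itself. For two-point job sizes and binary predictions, Anselmi and Doncel computed the marginal effect of a vanishing testing time in large systems. They also gave sufficient conditions for an unbounded gain under heavy tails. We replace these results with sharp criteria. We allow any positive job size with finite second moment and optimize over all static dispatching policies, with a common testing time for all jobs.

In large systems our criteria cover every stable testing time. Suppose that predictions take finitely many values, are smooth in the testing time, and are uninformative at time zero. Then testing pays off if the spare capacity $N(1-\rho)$ stays below an explicit constant, and it degrades performance if the spare capacity stays above it. At this threshold, the optimal utilization of the scheduler jumps from $0$ to $1/2$. At fixed load, we also find the threshold and the optimal testing time for smooth predictions that are informative at time zero.

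For every $N$, we bound the optimal waiting time at the servers by two powers of a Hellinger affinity, with an optimal exponent in the upper bound. Suppose that $N(1-\rho)\ge1$, that predictions are uninformative at time zero, and that $N$, $\rho$ and the scheduler utilization are fixed. Then the gain in mean waiting time is unbounded exactly when this affinity vanishes. For $N(1-\rho)<1$, the gain in the two-point heavy-tailed model is bounded, which corrects the earlier theorem in that range.

## 1 Introduction

Keeping short jobs away from long ones reduces waiting in parallel first-come first-served (FCFS) queues. When sizes are unknown, the scheduler can test each job and route it according to the outcome. Longer tests predict better, but they delay every job. This paper determines where the balance lies in the model of Anselmi and Doncel [1].

### 1.1 Motivation

The analysis in [1] assumes two job sizes, two possible predictions and a one-parameter family of dispatching rules. It reaches three conclusions.

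- If the prediction at testing time zero is an independent copy of the job size, the cost has a positive derivative at zero in large systems [1, Theorem 1].
- If a job predicted as short is always short ("No False Small"), this derivative has an explicit limit, which can be negative [1, Theorem 2].
- If long jobs become very long and the prediction errors decay at sufficiently high polynomial rates, the ratio of the costs with and without testing tends to zero [1, Theorem 3].

The first two statements are local. A positive derivative at zero does not exclude a profitable testing time further away, and a negative one does not say how long to test. The third statement gives only sufficient conditions. General job-size distributions are left open in [1].

### 1.2 Related Work

Scheduling with testing has mostly been studied for finite sets of jobs; see [7, 11] and, recently, [14]. Costly predictions for ordering jobs within a queue are analyzed in [12, 15]. Doncel and Mancuso [6] study routing to parallel servers with erroneous size predictions. These works do not address the trade-off between congestion at a testing scheduler and routing, for which [1] is the closest result that we know.

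With exact and free size information, our dispatching problem reduces to size-based routing. Its large-system optimum is found in [2], and its behavior under high variability is examined in [9]. Bachmat and Sarfati [4] give general bounds and asymptotically optimal cutoffs for Bounded Pareto sizes. Geometric cutoffs and the role of spare servers, which we use in Section 4, come from this literature. Our bounds hold for every joint law of size and prediction.

That a small amount of information can have zero marginal value is the Radner–Stiglitz nonconcavity [5, 13], and [1, Theorem 1] can be read as an instance of it. The functional $\mathbb E\sqrt{\mathbb E[X^2\mid Y]}$ appears in [1, Proposition 1] as a large-system limit for binary predictions. Our quantile policy extends the cutoff used there. One step in the proof of Theorem 2 is Glaeser's argument [8] for bounding the gradient of a nonnegative function.

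### 1.3 Contribution

We keep the architecture of [1], but allow general job sizes, general predictions and all static dispatching policies. Write $\kappa=N(1-\rho)$ for the spare capacity.

- **No information at time zero.** Under a regularity assumption on the test, Theorem 1 gives the threshold between improvement and degradation in large systems, over all stable testing times. The load may approach one at any rate. For smooth finite-valued tests, the threshold is an explicit value of $\kappa$. Below it testing pays off, although the derivative at zero is positive.
- **Arbitrary information at time zero.** For smooth finite-valued tests and fixed load, Theorem 2 shows that a nonzero limiting derivative decides the global question. It also gives the optimal testing time and gain.
- **Any number of servers.** Theorem 3 bounds the optimal waiting time in terms of a Hellinger affinity. The upper bound has the best possible exponent for every $N$ and $\rho$.
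- **High variability.** Theorem 4 gives a necessary and sufficient condition for an unbounded gain at a fixed scheduler utilization. It applies when $\kappa\ge1$ and time-zero predictions are uninformative, or when there are at most $\lceil\kappa\rceil$ possible predictions. In the two-point model, Corollary 2 gives the exact order of the gain for $\kappa>1$ and shows that [1, Theorem 3] fails for $\kappa<1$.

### 1.4 Organization

Section 2 describes the model and a basic two-sided bound. Sections 3 and 4 treat large systems and heavy tails. Section 5 evaluates the threshold on the workloads used in [1], and Section 6 concludes. The proofs are in the Appendix.

## 2 Load Balancing with Job-Size Testing

### 2.1 Architecture

**Jobs.** There are $N$ unit-speed FCFS servers. Jobs arrive as a Poisson process of rate $\Lambda=\lambda N$. Their sizes are distributed as $X>0$, and
$$S:=\mathbb E[X^2]<\infty,\qquad \rho:=\lambda\mathbb E[X]\in(0,1),\qquad \kappa:=N(1-\rho).$$

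**Scheduler.** As in [1], jobs first cross an M/M/1 queue whose mean service time is the *testing time* $\sigma\in[0,1/\Lambda)$. Its utilization is $u=\Lambda\sigma$ and its mean sojourn time is $\sigma/(1-\Lambda\sigma)$. The test returns a prediction $Y_\sigma$ in a measurable space $\mathcal Y$. The size–prediction pairs are i.i.d., with a known law. They are independent of the arrival process and of the service times of the scheduler.

**Dispatching policy.** A *static policy* is a family of measurable maps $\pi_i:\mathcal Y\to[0,1]$ with $\sum_{i=1}^N\pi_i=1$. A job with prediction $y$ goes to server $i$ with probability $\pi_i(y)$, independently of other jobs. The cutoff policies of [1] are static policies.

### 2.2 Testing Algorithm: Quality of Prediction

We measure the quality of a test through $V_\sigma:=\sqrt{\mathbb E[X^2\mid Y_\sigma]}$ and
$$T(\sigma):=\mathbb E[V_\sigma],\qquad \Delta(\sigma):=\operatorname{Var}(V_\sigma)=S-T(\sigma)^2,\qquad A(\sigma):=\frac{T(\sigma)}{\sqrt S}.$$
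By Jensen's inequality, $V_\sigma\ge\mathbb E[X\mid Y_\sigma]$ and $\mathbb E[X]\le T\le\sqrt S$. The number $A\in(0,1]$ is the Hellinger affinity between the laws of $Y_\sigma$ under $\mathbb P$ and under $X^2\,d\mathbb P/S$. If $Y_\sigma$ is independent of $X$, then $\Delta=0$ and $A=1$.

For finite $\mathcal Y$, let $z(\sigma)=(p_y,m_y,s_y)_{y\in\mathcal Y}$, where
$$p_y=\mathbb P(Y_\sigma=y),\qquad m_y=\mathbb E[X;Y_\sigma=y],\qquad s_y=\mathbb E[X^2;Y_\sigma=y].$$
We call a test *smooth* if $\mathcal Y$ is finite, every $p_y(0)$ is positive, and $z$ has a right derivative at zero. The tests in [1, Theorems 1 and 2] are smooth.

### 2.3 Performance Measure

For a policy $\pi$, put
$$P_i=\mathbb E[\pi_i(Y_\sigma)],\qquad S_i=\mathbb E[\pi_i(Y_\sigma)X^2],\qquad \rho_i=\Lambda\,\mathbb E[\pi_i(Y_\sigma)X].$$
Note that $\sum_i(1-\rho_i)=\kappa$. The stationary output of the scheduler is Poisson, so each server is an M/G/1 queue. By the Pollaczek–Khinchine formula [3], the mean waiting time at the servers is
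$$R_\pi(\sigma)=\frac\Lambda2\sum_{i=1}^N\frac{P_iS_i}{1-\rho_i}\tag{1}$$
if all $\rho_i<1$, and infinite otherwise. Let $R(\sigma):=\inf_\pi R_\pi(\sigma)$. Uniform routing gives
$$R(\sigma)\le R_{\rm rnd}:=\frac{\lambda S}{2(1-\rho)}.$$
The cost and the efficiency are
$$D(\sigma):=f\Big(\frac{\sigma}{1-\Lambda\sigma}\Big)+R(\sigma),\qquad \mathcal E(\sigma):=\frac{D(\sigma)}{D(0)}.$$
Here $f$ is nondecreasing, $f(0)=0$, and $f$ has a right derivative $f'(0)\in(0,\infty)$. The choice $f(t)=t$ gives the total mean waiting time.

We say that testing *pays off* if $D(\sigma)<D(0)$ for some $\sigma$. We say that it *degrades performance* if $D(\sigma)>D(0)$ for every $\sigma\in(0,1/\Lambda)$.

The *quantile policy* is defined as follows. Let $U$ be an independent uniform variable on $(0,1)$, and let $\nu$ be the probability measure with
$$\frac{d\nu}{d\mathbb P}=\rho\frac{X}{\mathbb E[X]}+(1-\rho)\frac{V_\sigma}{T(\sigma)}.$$
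With $F(v)=\nu(V_\sigma\le v)$, send the job to server
$$I=\big\lceil N\big((1-U)F(V_\sigma-)+UF(V_\sigma)\big)\big\rceil.$$
Thus jobs are sorted by $V_\sigma$ and cut into $N$ consecutive cells $\{I=i\}$, each of $\nu$-mass $1/N$.

**Proposition 1.** *For every $N$, $\rho$ and $\sigma$,*
$$\frac{\lambda T^2}{2(1-\rho)}\le R(\sigma)\le\frac{\lambda(T^2+L)}{2(1-\rho)},\qquad L:=T\,\mathbb E\left[\frac{\operatorname{Var}(V_\sigma\mid I)}{\mathbb E[V_\sigma\mid I]}\right].\tag{2}$$
*The upper bound is the waiting time of the quantile policy.*

In particular, $R(0)=R_{\rm rnd}$ when $Y_0$ is independent of $X$.

### 2.4 Additional Notation

We write $\mathbb E[Z;B]$ for the expectation of $Z$ on the event $B$, and omit $\sigma$ when it is fixed. The letters $c$ and $C$ denote positive constants that may change between lines. The relation $g\asymp h$ means $ch\le g\le Ch$.

## 3 Large Systems

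### 3.1 Limiting Regime

In this section the laws of $(X,Y_\sigma)$ are fixed and $N\to\infty$. Unless stated otherwise, $\rho$ may depend on $N$ in any way such that $\Lambda\to\infty$. Every stable testing time has the form $u/\Lambda$ with $0\le u<1$, and we control the cost over this whole range.

### 3.2 Independent Predictions for Zero Testing Time

Proposition 1 already gives a global statement for finite $N$.

**Corollary 1.** *Let $Y_0$ be independent of $X$, let $f(t)=t$, and suppose that $\Delta(\sigma)\le J\sigma^2$ on $[0,1/\Lambda)$. If $\kappa>J/8$, testing degrades performance.*

Indeed, (2) gives
$$D(u/\Lambda)-D(0)\ge\frac{u}{\Lambda(1-u)}\Big(1-\frac{Ju(1-u)}{2\kappa}\Big)>0.$$
We now show that $J/8$ is the exact large-system threshold, and treat other rates of learning at the same time.

**Assumption 1.** There are $a\ge1$ and $J>0$ such that $\Delta(\sigma)/\sigma^a\to J$ as $\sigma\downarrow0$. Moreover, the variables $(V_\sigma-T(\sigma))^2/\Delta(\sigma)$ are uniformly integrable over all sufficiently small $\sigma>0$.

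Define
$$\Theta_N:=\frac{\lambda J}{2f'(0)(1-\rho)\Lambda^{a-1}},\qquad \Theta_a^*:=\Big(\sup_{0<u<1}u^{a-1}(1-u)\Big)^{-1}=\frac{a^a}{(a-1)^{a-1}},$$
with $\Theta_1^*=1$.

**Theorem 1.** *Let $Y_0$ be independent of $X$, let Assumption 1 hold, and let $N,\Lambda\to\infty$. Then, uniformly in $\sigma\in(0,1/\Lambda)$,*
$$R(0)-R(\sigma)=(1+o(1))\,\frac{\lambda\Delta(\sigma)}{2(1-\rho)}.\tag{3}$$
*Furthermore:*

*(i) If $\limsup\Theta_N<\Theta_a^*$, testing degrades performance for all large $N$. For this part, Assumption 1 can be replaced by $\limsup_{\sigma\downarrow0}\Delta(\sigma)/\sigma^a\le J$.*

*(ii) If $\liminf\Theta_N>\Theta_a^*$, testing pays off for all large $N$.*

*(iii) If $\Theta_N\to\Theta\in(\Theta_a^*,\infty)$, then*
$$\Lambda\big(\inf_\sigma D(\sigma)-D(0)\big)\to f'(0)\min_{0\le u<1}\Big(\frac u{1-u}-\Theta u^a\Big).$$
*Any testing times $\sigma_N$ with $D(\sigma_N)=\inf_\sigma D(\sigma)+o(1/\Lambda)$ satisfy $\Lambda\sigma_N\to u^*$, where $u^*$ is the largest root in $(0,1)$ of $a\Theta u^{a-1}(1-u)^2=1$.*

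**Smooth tests.** For a smooth test with $Y_0$ independent of $X$, expanding $\sqrt{s_y/p_y}$ around $\sqrt S$ gives $\Delta(\sigma)=J\sigma^2+o(\sigma^2)$, where
$$J=\sum_y\frac{\big(s_y'(0)-Sp_y'(0)\big)^2}{4S\,p_y(0)}.\tag{4}$$
Also $(V_\sigma-T)^2\le\Delta/\min_yp_y(\sigma)$. So if $J>0$, Assumption 1 holds with $a=2$, and $\Theta_N=J/(2f'(0)\kappa)$. The threshold is therefore
$$\kappa^*=\frac{J}{8f'(0)}.\tag{5}$$

As $\kappa$ increases to $\kappa^*$, the optimal utilization $u^*$ tends to $1/2$. Above $\kappa^*$, the optimal utilization is zero. The derivative at zero cannot detect this transition: by (2), $D'(0)=f'(0)>0$ for every $N$ and $\rho$. At fixed load, part (i) applies even if $J=0$. It extends the local conclusion of [1, Theorem 1] to all stable testing times.

**A test with linear learning.** Independence at time zero does not by itself make testing harmful at fixed load. Let $X$ be bounded and nonconstant, and let $Y_\sigma=\sigma X+\sqrt\sigma\,\xi$ with $\xi$ an independent standard normal variable. This is the Brownian observation model of [10]. Then $V_\sigma^2=\psi(Y_\sigma,\sigma)$, where
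$$\psi(y,t)=\frac{\mathbb E[X^2e^{yX-tX^2/2}]}{\mathbb E[e^{yX-tX^2/2}]}.$$
The partial derivatives of $\psi$ are covariances of bounded variables, so they are bounded. By dominated convergence,
$$\frac{V_\sigma-\sqrt S}{\sqrt\sigma}\to\frac{\operatorname{Cov}(X,X^2)}{2\sqrt S}\,\xi\quad\text{in mean square}.$$
Hence Assumption 1 holds with $a=1$ and $J=\operatorname{Cov}(X,X^2)^2/(4S)>0$. At any fixed load with $\lambda J>2f'(0)(1-\rho)$, testing pays off for all large $N$.

### 3.3 Informative Predictions for Zero Testing Time

We now allow any dependence between $X$ and $Y_0$. For a smooth test, let $v_y=\sqrt{s_y(0)/p_y(0)}$ and
$$G:=-\frac{\lambda T(0)T'(0)}{1-\rho},\qquad T'(0)=\frac12\sum_y\Big(\frac{s_y'(0)}{v_y}+v_y\,p_y'(0)\Big).$$

**Theorem 2.** *Let the test be smooth and let $\rho$ be fixed. As $N\to\infty$, uniformly in $\sigma\in(0,1/\Lambda)$,*
$$R(0)-R(\sigma)=(G+o(1))\,\sigma.\tag{6}$$
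*If $G<f'(0)$, testing degrades performance for all large $N$. If $G>f'(0)$, then*
$$\Lambda\big(D(0)-\inf_\sigma D(\sigma)\big)\to\big(\sqrt G-\sqrt{f'(0)}\big)^2,$$
*and any testing times within $o(1/\Lambda)$ of the optimal cost satisfy $\Lambda\sigma_N\to1-\sqrt{f'(0)/G}$.*

In the No False Small scenario, $f'(0)-G$ is the limiting derivative of [1, Theorem 2]. Estimate (6) does not follow from (2) alone. The gap in (2) can be of order $1/N$, which is the order of the entire gain.

## 4 Heavy Tailed Distributions

### 4.1 Limiting Regime

We now fix $N$ and $\rho$, and let the law of $X$ and the test vary arbitrarily, with $\lambda=\rho/\mathbb E[X]$. One example is the *two-point model* of [1]:
$$X\in\{x_m,x_M\},\qquad \mathbb P(X=x_M)=\alpha x_M^{-\beta},\qquad x_M\to\infty,\tag{7}$$
where $x_m>0$, $\alpha>0$ and $\beta\in(0,1)$ are fixed.

### 4.2 Efficiency of Job-Size Testing

Define
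$$\gamma(\kappa):=2-\frac{4}{\lfloor\kappa\rfloor+\lceil\kappa\rceil+1}.$$
This exponent equals $0$ on $(0,1)$, $2/3$ at $1$, $1$ on $(1,2)$ and $6/5$ at $2$. It tends to $2$ as $\kappa\to\infty$.

**Theorem 3.** *There is a constant $C_\kappa$, depending only on $\kappa$, such that for every job-size distribution, test and testing time,*
$$A(\sigma)^2\le\frac{R(\sigma)}{R_{\rm rnd}}\le C_\kappa\,A(\sigma)^{\gamma(\kappa)}.\tag{8}$$
*The exponent $\gamma(\kappa)$ is optimal for every $N$ and $\rho$. Precisely, there are $c>0$ and a sequence of two-point size distributions with finite-valued predictions along which $A\to0$ and $R/R_{\rm rnd}\ge cA^{\gamma(\kappa)}$.*

To include the delay at the scheduler, we fix its utilization. The testing time $\sigma^*$ of [1, Theorem 3] is of this form.

**Theorem 4.** *Let $f(t)=t$ and $\sigma=u/\Lambda$, with $u\in(0,1)$ fixed. The following hold with constants depending only on $N$, $\rho$ and $u$.*

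*(i) If $Y_0$ is independent of $X$, then $A(\sigma)^2\le\mathcal E(\sigma)\le CA(\sigma)^{\gamma(\kappa)}$. Hence, for $\kappa\ge1$ and along any sequence of such models,*
$$\mathcal E(\sigma)\to0\quad\text{if and only if}\quad A(\sigma)\to0.$$

*(ii) If $|\mathcal Y|\le\lceil\kappa\rceil$, then $\mathcal E(\sigma)\asymp A(\sigma)^2/A(0)^2$, whatever the law of $(X,Y_0)$.*

In the two-point model with $\mathcal Y=\{x_m,x_M\}$, put
$$e_m(\sigma)=\mathbb P(Y_\sigma=x_m\mid X=x_M),\qquad e_M(\sigma)=\mathbb P(Y_\sigma=x_M\mid X=x_m),$$
$$\zeta(\sigma)=e_m(\sigma)+e_M(\sigma)+x_M^{-\beta}.$$
No False Small means $e_m\equiv0$. We assume $e_m+e_M\le1$, that is, predictions are no worse than guessing. This holds in both scenarios of [1, Theorem 3], because the errors there are nonincreasing in $\sigma$.

**Corollary 2.** *Consider (7) with binary predictions satisfying $e_m+e_M\le1$. Let $f(t)=t$ and $\sigma=u/\Lambda$, with $u\in(0,1)$ fixed.*

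*(i) If $\kappa>1$, then $\mathcal E(\sigma)\asymp\zeta(\sigma)/\zeta(0)$ as $x_M\to\infty$.*

*(ii) Let $\kappa=1$, and suppose that $Y_0$ is independent of $X$ or that $e_m\equiv0$. Then $\mathcal E(\sigma)\to0$ if and only if $\zeta(\sigma)/\zeta(0)\to0$.*

*(iii) If $\kappa<1$, then for every test,*
$$\liminf_{x_M\to\infty}\ \inf_{0\le t<1/\Lambda}\mathcal E(t)\ge\frac{1-\kappa}{N\rho}>0.$$

To compare with [1], suppose that, uniformly in $x_M$,
$$\mathbb P(X=x_M,Y_t=x_m)=O(t^{-\eta_m}),\qquad \mathbb P(X=x_m,Y_t=x_M)=O(t^{-\eta_M}).$$
Theorem 3 of [1] requires $\eta_m>2/(1-\beta)$ and $\eta_M>\beta/(1-\beta)$. Since $\sigma\asymp x_M^{1-\beta}$, Corollary 2 shows that $\eta_m>\beta/(1-\beta)$ and $\eta_M>0$ suffice when $Y_0$ is independent of $X$ and $\kappa\ge1$.

**Remark 1.** For two-point sizes and binary predictions, the quantile policy has the same waiting time as a cutoff policy of [1]. The policy in the proof of Theorem 4(ii) can also be taken to be a cutoff policy. Therefore Theorems 1 and 2 and Corollary 2(i) remain true when $R$ is optimized over cutoffs only. So does Corollary 2(iii) when $Y_0$ is independent of $X$.

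**Remark 2.** Theorem 3 of [1] is stated with no restriction on $\kappa$, so Corollary 2(iii) contradicts it for $\kappa<1$. In that range every server must process long jobs, even under perfect predictions. The discrepancy arises in the last display of the proof of [1, Proposition 3]. There, a term of order $\mathbb E[X^2]$ is treated as being of order $\mathbb E[X]^2$.

## 5 Numerical Results

We evaluate (5) on the workloads of [1, Section 5.1], where $x_m=25$ and $x_M=540$. Let $p=\mathbb P(X=x_m)$, let $Y_0$ be an independent copy of $X$, and let $f(t)=t$. The error profiles used there are then $e_M(\sigma)=(1-p)e^{-3\sigma}$ and $e_m(\sigma)=pe^{-\sigma}$. Formula (4) becomes
$$J=\frac{(x_M^2-x_m^2)^2\,p(1-p)(3-2p)^2}{4S}.$$

| $p$ | $J$ | $\kappa^*=J/8$ |
|---|---|---|
| 0.2 | $9.81\times10^4$ | $1.23\times10^4$ |
| 0.5 | $1.45\times10^5$ | $1.81\times10^4$ |
| 0.8 | $1.13\times10^5$ | $1.41\times10^4$ |

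The asymptotic threshold exceeds ten thousand spare servers in each case. This is consistent with the gains observed in [1] for $N\le100$, despite the positive derivative at zero.

## 6 Conclusion and Perspectives

Under static dispatching, the value of a test is governed by $\sqrt{\mathbb E[X^2\mid Y_\sigma]}$. For the regular tests of Section 3, its variance determines whether a large system should test, and for how long. For fixed $N$, its normalized mean bounds the gain, with an exponent set by the spare capacity.

We have not treated the critical cases $\Theta_N\to\Theta_a^*$ and $G=f'(0)$, or informative time-zero predictions when $N\to\infty$ and $\rho\to1$ together. Job-dependent testing times and dispatching rules that observe the queues lie outside the model.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

For a stable policy, put $d_i=1-\rho_i$ and $w_i=\mathbb E[\pi_i(Y)V]$. Then $\sum_id_i=\kappa$ and $\sum_iw_i=T$. Since $S_i=\mathbb E[\pi_i(Y)V^2]$, two applications of the Cauchy–Schwarz inequality give
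$$R_\pi\ge\frac\Lambda2\sum_i\frac{w_i^2}{d_i}\ge\frac{\Lambda T^2}{2\kappa}=\frac{\lambda T^2}{2(1-\rho)}.\tag{9}$$

For the quantile policy, $\nu(I=i)=1/N$ reads $\rho_i/N+(1-\rho)w_i/T=1/N$. Hence $d_i=\kappa w_i/T>0$. Substituting in (1),
$$R_\pi=\frac{\lambda T}{2(1-\rho)}\sum_iP_i\,\frac{\mathbb E[V^2\mid I=i]}{\mathbb E[V\mid I=i]}=\frac{\lambda(T^2+L)}{2(1-\rho)}.\qquad\square$$

### A.2 Proof of Theorem 1

We first isolate the optimization over testing times. Let
$$g_N(u)=\frac{\Lambda}{f'(0)}\big(R(0)-R(u/\Lambda)\big).$$

**Lemma 1.** *Let $\Lambda\to\infty$, $a\ge1$ and $\Theta\in(0,\infty)$.*

*(a) If $\Theta<\Theta_a^*$ and $g_N(u)\le\Theta u^a$ on $(0,1)$ for large $N$, testing degrades performance for large $N$.*

*(b) If $\Theta>\Theta_a^*$ and $g_N(u)\ge\Theta u^a$ on $(0,1)$ for large $N$, testing pays off for large $N$.*

*(c) If $\Theta>\Theta_a^*$ and $g_N(u)\to\Theta u^a$ uniformly, the conclusions of Theorem 1(iii) hold.*

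*Proof.* Write
$$H_N(u):=\frac{\Lambda}{f'(0)}\big(D(u/\Lambda)-D(0)\big)=\frac{\Lambda f(t)}{f'(0)}-g_N(u),\qquad t=\frac{u}{\Lambda(1-u)}.$$
The first term on the right is nondecreasing in $u$. It converges to $u/(1-u)$ uniformly on compact subsets of $[0,1)$.

(a) Choose $\varepsilon>0$ with $\Theta<(1-\varepsilon)\Theta_a^*$, and $t_0>0$ with $f(t)\ge(1-\varepsilon)f'(0)t$ on $[0,t_0]$. If $0<t\le t_0$, then
$$H_N(u)\ge\frac u{1-u}\big(1-\varepsilon-\Theta u^{a-1}(1-u)\big)>0.$$
If $t>t_0$, then $H_N(u)\ge\Lambda f(t_0)/f'(0)-\Theta$, which is positive for large $N$.

(b) Fix $u$ with $\Theta u^{a-1}(1-u)>1$. Then $\limsup H_N(u)<0$.

(c) Choose $u_0<1$ with $u_0/(1-u_0)>\Theta$. For large $N$, $H_N>0$ on $[u_0,1)$. On $[0,u_0]$, $H_N$ converges uniformly to $H(u)=u/(1-u)-\Theta u^a$, whose minimum is negative. The derivative $H'(u)$ has the sign of $1-a\Theta u^{a-1}(1-u)^2$. The function $u^{a-1}(1-u)^2$ is strictly unimodal for $a>1$ and strictly decreasing for $a=1$. So $u^*$ is the unique minimizer of $H$. Convergence of the infima and of near-minimizers follows. $\square$

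Since $R(0)=R_{\rm rnd}$, Proposition 1 gives
$$\frac{\lambda(\Delta-L)}{2(1-\rho)}\le R(0)-R(\sigma)\le\frac{\lambda\Delta}{2(1-\rho)}.\tag{10}$$
The upper bound and Lemma 1(a) prove (i). For (3), we must show that $L/\Delta\to0$ uniformly in $\sigma<1/\Lambda$. Note that $\Delta\to0$ uniformly on this range, while $T\ge\mathbb E[X]$.

*Step 1: all cells are small.* We have $w_i\ge\mathbb E[X;I=i]$ and $\mathbb E[X]\le T\le\sqrt S$. So $\nu(I=i)=1/N$ implies $\mathbb E[X;I=i]\le\sqrt S/N$. Therefore
$$P_i\le\delta_N:=\inf_{x>0}\Big(\mathbb P(X\le x)+\frac{\sqrt S}{Nx}\Big).$$
The bound $\delta_N$ depends on neither $\rho$ nor $\sigma$, and $\delta_N\to0$ because $X>0$.

Let $W=(V-T)/\sqrt\Delta$. Let $\omega(K)$ be the supremum of $\mathbb E[W^2;|W|>K]$ over small $\sigma$. By Assumption 1, $\omega(K)\to0$ as $K\to\infty$.

*Step 2: cells with $\mathbb E[V\mid I]\ge T/2$.* These cells contribute at most $2\Delta\,\mathbb E[\operatorname{Var}(W\mid I)]$ to $L$. Let $W_K$ be $W$ clipped to $[-K,K]$. Since the cells are consecutive, the ranges of $W_K$ on them have lengths $b_i$ with $\sum_ib_i\le2K$. Hence
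$$\mathbb E[\operatorname{Var}(W_K\mid I)]\le\sum_iP_ib_i^2/4\le\delta_NK^2.$$
Also $\mathbb E[(W-W_K)^2]\le\omega(K)$. The contribution is thus at most $4\Delta(\delta_NK^2+\omega(K))$.

*Step 3: the remaining cells.* Let $B=\{\mathbb E[V\mid I]<T/2\}$. Each cell in $B$ contains values of $V$ below $T/2$. If it also contained values above $3T/2$, it would contain the event $\{|V-T|\le T/2\}$. That event has probability at least $1-4\Delta/T^2$, which exceeds $\delta_N$ for large $N$. So $V\le3T/2$ on $B$, and these cells contribute at most $\frac32T^2\,\mathbb P(B)$ to $L$.

By conditional Jensen, $T^2\,\mathbb P(B)/4\le\Delta\,\mathbb E[W^2;B]\le\Delta$. The contribution is therefore at most
$$6\Delta\,\mathbb E[W^2;B]\le6\Delta\big(\omega(K)+4K^2\Delta/T^2\big).$$

Adding the two bounds,
$$L/\Delta\le10\,\omega(K)+K^2\big(4\delta_N+24\Delta/T^2\big).$$
Letting $N\to\infty$ and then $K\to\infty$ proves (3). Consequently $g_N(u)=(1+o(1))\Theta_Nu^a$ uniformly in $u$. Parts (ii) and (iii) follow from Lemma 1(b) and (c). $\square$

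### A.3 Proof of Theorem 2

In this proof $N$ is large, and constants do not depend on $N$, $\sigma$ or $\pi$. For any vector $z=(p,m,s)$ with positive entries, define
$$\mathcal R_\pi(z)=\frac1N\sum_i\frac{\lambda\,\langle N\pi_i,p\rangle\langle N\pi_i,s\rangle}{2\big(1-\lambda\langle N\pi_i,m\rangle\big)},\qquad \mathcal R_\infty(z)=\frac{\lambda\big(\sum_y\sqrt{p_ys_y}\big)^2}{2\big(1-\lambda\sum_ym_y\big)}.$$
Let $\Phi_\pi=\mathcal R_\pi-\mathcal R_\infty$, with value $+\infty$ if some denominator is not positive. The argument for (9) uses no normalization of $z$, so $\Phi_\pi\ge0$ for all such $z$. Moreover,
$$R(\sigma)=\frac{\lambda T(\sigma)^2}{2(1-\rho)}+\inf_\pi\Phi_\pi(z(\sigma)).\tag{11}$$
We show that the last term changes by $O(\sigma/\sqrt N)$ between $0$ and $\sigma$.

*Step 1: the infimum is $O(1/N)$.* A policy that is stable at some $\sigma<1/\Lambda$ satisfies $\Lambda\pi_i(y)m_y(\sigma)<1$. Hence
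$$N\pi_i(y)\le C.\tag{12}$$
Under the quantile policy, $V$ is nonconstant on at most $|\mathcal Y|-1$ cells. Each has probability at most $C/N$, and $c\le V\le C$. So $L\le C/N$. For a suitable constant $C_1$, the infimum in (11) can thus be restricted to policies with $\Phi_\pi(z(\sigma))\le C_1/N$. Call these policies *good at $\sigma$*.

*Step 2: a good policy keeps every server away from saturation.* Let $\theta=\lambda T/(1-\rho)$, which is bounded. Expanding the squares and using (9),
$$\sum_i\frac{(\Lambda w_i-\theta d_i)^2}{2\Lambda d_i}=\frac\Lambda2\sum_i\frac{w_i^2}{d_i}-\frac{\lambda T^2}{2(1-\rho)}\le\frac{C_1}N.$$
We have $\Lambda w_i\ge\rho_i=1-d_i$. If $d_i\le1/(2+2\theta)$, then $\Lambda w_i-\theta d_i\ge1/2$, and the display forces $d_i\ge1/(8\lambda C_1)$. In either case $d_i\ge c$.

*Step 3: the gradient is small.* Let $\pi$ be good at $\sigma'\in\{0,\sigma\}$, and put $z'=z(\sigma')$. By (12) and Step 2, there is a ball of fixed radius around $z(0)$ on which all coordinates and all denominators are bounded away from zero. Since $\mathcal R_\pi$ is an average over servers, the Hessian of $\Phi_\pi$ is bounded by $C$ on this ball. For large $N$, $z(\sigma)$ lies in the ball of half the radius. For a unit vector $v$ and $h=N^{-1/2}$,
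$$0\le\Phi_\pi(z'-hv)\le C_1/N-h\langle\nabla\Phi_\pi(z'),v\rangle+Ch^2.$$
Thus $|\nabla\Phi_\pi(z')|\le CN^{-1/2}$. Since $|z(\sigma)-z(0)|\le C\sigma\le C/N$, Taylor's formula gives
$$|\Phi_\pi(z(\sigma))-\Phi_\pi(z(0))|\le C\sigma N^{-1/2}.$$

Apply this estimate first to policies good at $0$ and then to policies good at $\sigma$. It follows that the two infima differ by at most $C\sigma N^{-1/2}$. Together with (11), this proves (6).

Finally, apply Lemma 1 with $a=1$. If $G<f'(0)$, part (a) applies. If $G>f'(0)$, part (c) applies with $\Theta=G/f'(0)$. The function $u/(1-u)-\Theta u$ has minimum $-(\sqrt\Theta-1)^2$, attained at $u=1-\Theta^{-1/2}$. $\square$

### A.4 Proof of Theorem 3

The lower bound in (8) is Proposition 1.

**Groups.** A *group* $\Gamma$ is a set of jobs selected from their predictions, possibly with independent randomization. Put
$$p(\Gamma)=\mathbb P(\Gamma),\qquad q(\Gamma)=\mathbb E[X^2;\Gamma]/S,\qquad \ell(\Gamma)=\Lambda\,\mathbb E[X;\Gamma].$$
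Suppose that $\Gamma$ is spread uniformly over $n_\Gamma>\ell(\Gamma)$ servers of its own. Call $n_\Gamma-\ell(\Gamma)$ its *slack*. By (1), its contribution to $R_\pi/R_{\rm rnd}$ is
$$\kappa\,\frac{p(\Gamma)q(\Gamma)}{n_\Gamma-\ell(\Gamma)}.\tag{13}$$

**Lemma 2.** *Suppose that $k$ groups with loads $\ell_1,\dots,\ell_k$ are to share $M$ servers, where $M-\sum_j\ell_j\ge k-1+\tau$ and $\tau>0$. Then each group can be given its own servers with slack at least $\tau/k$.*

*Proof.* The integer $\sum_j\lceil\ell_j+\tau/k\rceil$ is strictly smaller than $\sum_j\ell_j+\tau+k\le M+1$. $\square$

**Upper bound.** Let
$$k=\lceil\kappa\rceil,\qquad n=\lfloor\kappa\rfloor+\lceil\kappa\rceil+1,\qquad r=A^{-2/n}\ge1,$$
so that $A^\gamma=A^2r^2$. Put $Z=V/\sqrt S$, which satisfies $\mathbb E[Z]=A$ and $\mathbb E[Z^2]=1$. Define the classes
$$B_j=\{Ar^{j-1}<Z\le Ar^j\},\qquad j=1,\dots,n,$$
dropping the lower constraint for $j=1$ and the upper constraint for $j=n$. Then
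$$p(B_j\cup\dots\cup B_n)\le r^{1-j},\qquad q(B_1\cup\dots\cup B_j)\le A^2r^j.\tag{14}$$
The first bound is trivial for $j=1$, and is Markov's inequality otherwise. The second is trivial for $j=n$, and follows from $\mathbb E[Z^2;Z\le t]\le tA$ otherwise. So a single class has $pq\le A^2r$, and two adjacent classes together have $pq\le A^2r^2$.

*Non-integer $\kappa$.* Here $n=2k$. Merge the classes into $k$ adjacent pairs and apply Lemma 2 with $\tau=\kappa-k+1$. By (13),
$$R/R_{\rm rnd}\le\frac{\kappa k^2}{\kappa-k+1}\,A^\gamma.$$

*Integer $\kappa$.* Here $\kappa=k$ and $n=2k+1$. Let $\delta=1/n$ and $\ell_j=\ell(B_j)$. The total load $N-k$ is a positive integer. Hence the numbers $\ell_j+1-\lceil\ell_j\rceil\in(0,1]$, summed over the classes with $\ell_j>0$, give a positive integer. One of them is at least $\delta$, so some class $h$ satisfies
$$\ell_h\ge\delta,\qquad \lceil\ell_h\rceil-\ell_h\le1-\delta.$$
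We form one special group and $k$ further groups.

Suppose that $h$ is odd. Merge the other classes into $k$ adjacent pairs. Move a random share $\delta/(2r\ell_h)\le1/(2r)$ of $B_h$ to a neighboring pair. By (14):

- if this pair is $B_{h+1}\cup B_{h+2}$, the enlarged group has $p\le2r^{-h}$ and $q\le A^2r^{h+2}$;
- if it is $B_{h-2}\cup B_{h-1}$, the enlarged group has $p\le r^{3-h}$ and $q\le2A^2r^{h-1}$.

In both cases $pq\le2A^\gamma$. The special group is the rest of $B_h$, and it receives $\lceil\ell_h\rceil$ servers. It has $pq\le A^2r$, and its slack lies in $[\delta/(2r),1-\delta/2]$.

Suppose that $h$ is even. The special group is $B_{h-1}$ together with a random share of $B_h$. Since $\ell_h\ge\delta$, the share can be chosen so that the load of this group is at distance at least $\delta/2$ from the integers. Give it the ceiling of its load as its number of servers. It has $pq\le A^\gamma$, and its slack lies in $[\delta/2,1-\delta/2]$. Merge the rest of $B_h$ with $B_{h+1}$, and merge the remaining classes into adjacent pairs. This gives $k$ further groups, each with $pq\le A^\gamma$.

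For either parity, the special group contributes at most $2\kappa A^\gamma/\delta$. It leaves a spare capacity of at least $k-1+\delta/2$. By Lemma 2 with $\tau=\delta/2$, the other groups contribute at most $4\kappa k^2A^\gamma/\delta$. This proves (8).

**Optimality of the exponent.** Keep $k$ and $n$, and let $r\ge1$ now be a free parameter. Constants may depend on $N$ and $\rho$. Let $\mathcal Y$ consist of the levels $0,2,\dots,2k$, together with level $n$ if $n$ is odd. Choose probability vectors on $\mathcal Y$ with
$$p_j\propto r^{-j},\qquad q_j\propto r^{j-n}.$$
Both normalizing sums lie in $[1,n+1]$.

We first allow size zero. Let $X\in\{0,1\}$, with $\mathbb P(Y=j)=p_j$ and $\mathbb P(X=1,Y=j)=\varepsilon q_j$, where $0<\varepsilon<\min_jp_j/q_j$. Then
$$A=\sum_j\sqrt{p_jq_j}\asymp r^{-n/2},\qquad A^\gamma\asymp r^{2-n}.$$
With $Q_i=\sum_j\pi_i(j)q_j$, we have
$$\rho_i=N\rho\,Q_i,\qquad \frac{R_\pi}{R_{\rm rnd}}=\kappa\sum_i\frac{P_iQ_i}{1-\rho_i}.$$
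Suppose that this ratio is at most $\eta r^{2-n}$, for a small constant $\eta>0$. We derive a contradiction.

For each level, choose a *home* server that receives at least a share $1/N$ of that level. If two even levels $j<j'$ had the same home, the ratio would be at least $cp_jq_{j'}\ge cr^{2-n}$. So, for small $\eta$, the homes of the even levels are distinct.

The home of an even level $j\le2k-2$ has $P_i\ge cr^{-j}$. Hence it has $Q_i\le C\eta r^{2-n+j}$, and so $\rho_i\le C\eta r^{2k-n}$. These $k$ servers account for at least $k-C\eta r^{2k-n}$ of the total spare capacity $\kappa$.

- If $n=2k$, then $\kappa<k$, which is a contradiction for small $\eta$.
- If $n=2k+1$, then $\kappa=k$, so the home of level $2k$ has $1-\rho_i\le C\eta/r$. For small $\eta$ it has $Q_i\ge c$, and it has $P_i\ge cr^{-2k}$. Its contribution is at least $cr^{1-2k}/\eta=cr^{2-n}/\eta$. This is again a contradiction for small $\eta$.

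Thus $R/R_{\rm rnd}\ge cA^\gamma$, with $c$ independent of $r$.

Finally, replace size $0$ by $x_m>0$, keeping $\rho$ fixed. For fixed $r$, the ratio $R_\pi/R_{\rm rnd}$ is lower semicontinuous in $(\pi,x_m)$, the set of policies is compact, and $A$ is continuous in $x_m$. So the bound persists, with $c/2$ in place of $c$, for small enough $x_m$. Letting $r\to\infty$ gives the required sequence. $\square$

### A.5 Proof of Theorem 4

Since $\mathbb E[X]\le T$, the delay at the scheduler satisfies
$$\frac{1}{R_{\rm rnd}}\cdot\frac{\sigma}{1-\Lambda\sigma}=\frac{u}{1-u}\cdot\frac{2(1-\rho)}{N\rho^2}\cdot\frac{\mathbb E[X]^2}{S}\le CA(\sigma)^2.$$
By the lower bound in (8),
$$R(\sigma)\le D(\sigma)\le CR(\sigma).\tag{15}$$
Part (i) follows from (8), (15) and $D(0)=R_{\rm rnd}$, because $\gamma(\kappa)>0$ for $\kappa\ge1$.

For (ii), let $k=\lceil\kappa\rceil$ and form one group for each prediction, adding empty groups if needed. With $q_y=s_y/S$,
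$$\sum_yp_yq_y\le\Big(\sum_y\sqrt{p_yq_y}\Big)^2=A^2.$$
Lemma 2 with $\tau=\kappa-k+1$, together with (13), gives $R/R_{\rm rnd}\le CA^2$. So $R/R_{\rm rnd}\asymp A^2$ at both testing times $0$ and $\sigma$. Now use (15). $\square$

### A.6 Proof of Corollary 2

We first show that $A^2\asymp\zeta$ at every testing time. Put
$$b=\mathbb P(Y=x_M),\qquad b'=\frac{\mathbb E[X^2;Y=x_m]}{S},\qquad \varepsilon=\alpha x_M^{-\beta},\qquad \varepsilon'=\frac{(1-\varepsilon)x_m^2}{S}.$$
Here $\varepsilon'\asymp x_M^{\beta-2}=o(\varepsilon)$. Writing $e=e_m+e_M\le1$, a direct computation gives
$$b+b'=e+(1-e)(\varepsilon+\varepsilon').$$
So $b+b'\asymp\zeta$, and $b+b'\le1$ for large $x_M$. Since $A=\sqrt{b'(1-b)}+\sqrt{b(1-b')}$,
$$\tfrac12(b+b')\le b+b'-2bb'\le A^2\le2(b+b').$$
Hence $A^2\asymp\zeta$. Theorem 4 now gives (i). It also gives (ii) when $Y_0$ is independent of $X$, because then $\zeta(0)\asymp1$.

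*Part (ii) with $e_m\equiv0$.* Here $\kappa=1$, so $N\ge2$. Also $b\asymp\zeta$, $b'\le\varepsilon'=o(b)$, and $\Lambda\asymp x_M^{\beta-1}\to0$. We claim that
$$R/R_{\rm rnd}\asymp\varphi(b):=\min\{\sqrt b,\ b/\Lambda\}.\tag{16}$$
Fix a small constant $b_0>0$. If $b\ge b_0$, both sides are of order one, because $A^2\le R/R_{\rm rnd}\le1$. So assume $b<b_0$.

For the upper bound, send to server 1 all jobs predicted as short and a share $y\in\{0,\sqrt b\}$ of the others. Spread the rest uniformly over the other servers. Then $\rho_1\asymp\Lambda+y$ and $\rho_1\le1/2$. The other servers have total slack $\rho_1$, since $\kappa=1$. By (13),
$$R/R_{\rm rnd}\le C\Big(b'+y+\frac b{\Lambda+y}\Big).$$
The better of the two choices of $y$ gives $C\varphi(b)$.

For the lower bound, take any stable policy and a server $i$ that receives at least a share $1/N$ of the jobs predicted as short. Let $y$ be its share of the jobs predicted as long. This server contributes at least $cy$, which suffices if $y\ge1/N$. Otherwise, another server receives at least a share $1/N$ of the jobs predicted as long. Its idle probability is at most $\kappa-(1-\rho_i)=\rho_i\le C(\Lambda+y)$. Hence
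$$R_\pi/R_{\rm rnd}\ge c\Big(y+\frac b{\Lambda+y}\Big)\ge c\,\varphi(b),$$
where the last step separates the cases $y\ge\sqrt b$ and $y<\sqrt b$. This proves (16).

For every $t>0$, the ratio $\varphi(tb)/\varphi(b)$ lies between $t$ and $\sqrt t$. By (15) and (16), $\mathcal E(\sigma)\to0$ if and only if $\zeta(\sigma)/\zeta(0)\to0$.

*Part (iii).* Under any stable policy, every server has $1-\rho_i\le\kappa$. Short jobs bring a total load of at most $\Lambda x_m$. So long jobs bring a load of at least $1-\kappa-\Lambda x_m$ to each server, and $\Lambda S_i\ge x_M(1-\kappa-\Lambda x_m)$. By (1), for large $x_M$ and every testing time $t$,
$$D(t)\ge\frac{x_M(1-\kappa-\Lambda x_m)}{2\kappa}.$$
On the other hand, $S\le x_M\mathbb E[X]$ gives
$$D(0)\le R_{\rm rnd}\le\frac{\rho\,x_M}{2(1-\rho)}.$$
Therefore $\mathcal E(t)\ge(1-\kappa-\Lambda x_m)/(N\rho)$ for all $t$. Since $\Lambda\to0$, the claim follows. $\square$
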